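# Sharp Confidence Bands for Subgradients in Stochastic Programs with Smooth Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound, uniformly over a ball in $\mathbb R^d$ and for every sample size $n$, the distance between the empirical subgradients and the true gradient of a stochastic program. The integrand is uniformly Lipschitz and convex, or weakly convex in a controlled way. It may be nonsmooth, but its expectation must have a Lipschitz gradient on $\mathbb R^d$. Suppose that a convex integrand depends on the decision through $m\le d$ linear forms, which may change with the scenario. For fixed Lipschitz constants and radius, the band then has width $O((md)^{1/4}/\sqrt n)$, in place of the order $\sqrt{d/n}$ given by metric entropy. For linear recourse with bounded dual sets, a bounded technology matrix and a right-hand side whose conditional density has bounded variation, the width is also $O((m/n)^{1/3})$, whatever the dimension. Both bounds are cases of one rate. For integers $m\ge2$ and radius at least the ratio of the two Lipschitz constants, we show that this rate is the worst-case expected error up to a universal factor.

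## 1 Introduction

Let a decision $x\in X\subset\mathbb R^d$ be taken before a scenario $\omega$ is revealed. With first-stage costs $c$, the problem is

$$\min_{x\in X}\,[c(x)+F(x)],\qquad F(x)=\int f(x,\omega)\,P(d\omega).\tag{1}$$

Given independent scenarios $s_1,\dots,s_n$ with law $P$, one solves instead

$$\min_{x\in X}\,[c(x)+F_n(x)],\qquad F_n(x)=\frac1n\sum_{i=1}^n f(x,s_i).\tag{2}$$

Let $B$ be the open Euclidean ball of radius $R$ about the origin, and let $X\subset\bar B$. Pflug [9] obtained confidence regions for every $n$ from two kinds of bands. The first concerns the values of $F_n-F$. The second concerns the increments, which we measure by

$$\Delta_n=\sup_{x\ne y\in B}\frac{|F_n(x)-F(x)-F_n(y)+F(y)|}{\|x-y\|}.\tag{3}$$

The second band is the one that gives the rate $n^{-1/2}$ for solutions under quadratic growth. It is also the harder one, because the gradients of $f$ jump. Theorem 3 of [9] treats maxima of finitely many smooth functions under a density condition. Combined with Talagrand's inequality [12], it gives a band of order $\sqrt{d/n}$ for full-dimensional $X$, with constants depending on the number of pieces.

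For the values, the dimension can now be removed in linear recourse by vector contraction [6]. For the increments, the closest results are the following.

- Xu [15] proved dimension-dependent exponential bounds under calmness conditions.
- Davis and Drusvyatskiy [3] bounded the gradients of the Moreau envelopes of $F_n$ and $F$. They obtained the order $\sqrt{d\log n/n}$ for weakly convex integrands, and the dimension-free order $n^{-1/4}$ for integrands that depend on one linear form. For smooth $F$ these bounds carry over to $\Delta_n$.
- Ruan [10] obtained $\sqrt{d/n}$, up to logarithms, for compositions with a univariate convex function under a Vapnik–Chervonenkis condition. He does not need $F$ to be smooth.
- Foster, Sekhari and Sridharan [5] obtained the dimension-free order $n^{-1/2}$ for generalized linear models in which each individual loss is smooth.
- Tian and Royset showed that $\Delta_n$ need not tend to zero for convex integrands, even when $d=2$ [13]. They also gave conditions under which it does [14].

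We determine the worst-case order of $\Delta_n$ when $F$ is smooth. Let $f(\cdot,\omega)$ be $L$-Lipschitz and convex, or weakly convex as specified in Assumption A1. Let $\nabla F$ be $\beta$-Lipschitz on $\mathbb R^d$, with $\operatorname{tr}\nabla^2F\le\beta\tau$. Let $m$ be the effective number of linear forms on which each $f(\cdot,\omega)$ depends. Here $1\le m\le\tau\le d$, and $m=\tau=d$ imposes no restriction. Put $\kappa=\max(1,\beta R/L)$ and

$$r_n=\min\left\{1,\ \sqrt{\frac dn\log\Big(1+\kappa\sqrt{\frac md}\Big)},\ \Big(\frac{\kappa^2m}{n}\Big)^{1/4},\ \Big(\frac{\kappa^2\sqrt{m\tau}}{n}\Big)^{1/3}\right\}.\tag{4}$$

Theorem 1 states that, with a universal constant $C$,

$$P\{\Delta_n>L(Cr_n+M/\sqrt n)\}\le e^{-M^2/2}\qquad\text{for all }n\ge1,\ M>0.\tag{5}$$

Theorem 4 shows that $Lr_n$ is the worst-case order of $E\Delta_n$ for integers $m\ge2$ and $\beta R\ge L$.

The third term of (4) is the order already known from [3] for one linear form. The gains come from the second and fourth terms.

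- The second term is at most $\sqrt\kappa\,(md)^{1/4}/\sqrt n$. The required sample size therefore grows like $\sqrt{md}$ rather than $d$. For $m=\kappa=1$ and $d=\sqrt n$, the bounds of [3] give $n^{-1/4}$, while (5) gives $n^{-3/8}$.
- For linear recourse under Assumption A2, one has $\tau=m$. The fourth term then improves the dimension-free order from $n^{-1/4}$ to $n^{-1/3}$.
- For $m=d$, the factor $\log n$ disappears, and no finite system of pieces is needed.

The proof replaces coverings by Gaussian perturbations. This use of relative entropy comes from the PAC-Bayesian literature [2], where it has also been combined with chaining [1]. Gaussian smoothing of nonsmooth functions is standard [8]. The lower bound builds on Feldman's idea [4] of attaching independent random bits to the points of a packing. The main additional ingredients are a variance estimate (Lemma 3(ii)) and the chaining of difference quotients rather than gradients.

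Section 2 passes from $\Delta_n$ to the solutions. Section 3 contains the entropy inequality, and Section 4 proves (5). Section 5 treats linear recourse and finite maxima, and Section 6 gives the lower bound. Throughout, $C$ is a universal constant that may change from line to line. We write $a\gtrsim b$ for $Ca\ge b$.

## 2 Variational inequalities and simultaneous bounds

The following estimate is due to Shapiro [11]; see also [9, Lemma 1].

**Lemma 1.** Let $F_n-F$ be continuous on $\bar B$. Suppose that (1) has a nonempty solution set $X^*$ and that, for some $\mu>0$ and $\nu>1$,

$$c(x)+F(x)\ge\min_X(c+F)+\mu\operatorname{dist}(x,X^*)^\nu\qquad(x\in X).\tag{6}$$

Then each solution $X_n$ of (2) satisfies $\operatorname{dist}(X_n,X^*)\le(\Delta_n/\mu)^{1/(\nu-1)}$.

**Proof.** For $x^*\in X^*$ we have $(c+F_n)(X_n)\le(c+F_n)(x^*)$. Hence

$$\mu\operatorname{dist}(X_n,X^*)^\nu\le(F-F_n)(X_n)-(F-F_n)(x^*)\le\Delta_n\|X_n-x^*\|.$$

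Take the infimum over $x^*$. □

The quantity $\Delta_n$ involves neither $c$ nor $X$. Thus (5) gives a confidence region that holds simultaneously for all costs $c$ and all sets $X\subset\bar B$ satisfying (6). These need not be convex, and they may be chosen after the sample has been seen.

If $F_n$ is weakly convex and $F$ is continuously differentiable, the Clarke subdifferential of $F_n-F$ is $\partial F_n-\nabla F$. Since $B$ is open and convex,

$$\Delta_n=\sup_{x\in B}\ \sup_{\xi\in\partial F_n(x)}\|\xi-\nabla F(x)\|.\tag{7}$$

Measurability follows by restricting (3) to rational points.

## 3 Entropy of Gaussian perturbations

Write $P\phi=\int\phi\,dP$ and $P_n\phi=n^{-1}\sum_i\phi(s_i)$. Let $Z(\theta,\omega)$ be continuous in $\theta\in\mathbb R^k$, measurable in $\omega$, and bounded in absolute value by a multiple of $1+\|\theta\|$. For $\sigma>0$ and a standard normal vector $G$, put

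$$\bar Z(\theta,\omega)=E_GZ(\theta+\sigma G,\omega),\qquad V(\theta,\omega)=E_GZ(\theta+\sigma G,\omega)^2.$$

**Lemma 2.** Let $\Theta\subset\{\theta:\|\theta\|\le\rho\}$ and $H=\frac k2\log\big(1+\frac{\rho^2}{k\sigma^2}\big)$.

(i) If $|Z|\le b$ and $PV(\theta,\cdot)\le v$ on $\Theta$, then

$$E\sup_\Theta\,(P_n-P)\bar Z\le2\sqrt{vH/n}+bH/n.$$

(ii) If $V\le v$ on $\Theta\times\Omega$, then

$$E\sup_\Theta\,(P_n-P)\bar Z\le2\sqrt{2vH/n}.$$

**Proof.** Let $\pi=N(0,(\sigma^2+\rho^2/k)I)$. For $\theta\in\Theta$, the relative entropy of $N(\theta,\sigma^2I)$ with respect to $\pi$ is at most $H$. The Donsker–Varadhan inequality therefore gives

$$\sup_{\theta\in\Theta}E_GY(\theta+\sigma G)\le H+\log\int e^Y\,d\pi.$$

Suppose that $Y$ is random, with $Ee^{Y(\theta)}\le1$ for every $\theta\in\mathbb R^k$. By Jensen's inequality and Fubini's theorem,

$$E\sup_{\theta\in\Theta}E_GY(\theta+\sigma G)\le H.\tag{8}$$

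For (i), let $0<\lambda\le1/b$. Since $e^z\le1+z+z^2$ for $z\le1$, we may apply (8) to

$$Y=n\lambda(P_n-P)Z-n\lambda^2PZ^2.$$

This gives the bound $\lambda v+H/(n\lambda)$. Choose $\lambda=\min(1/b,\sqrt{H/(nv)})$.

For (ii), symmetrization bounds the left side by $\frac2nE\sup_\Theta\sum_i\varepsilon_i\bar Z(\theta,s_i)$, where the $\varepsilon_i$ are independent uniform signs. Conditionally on the sample, apply (8) to

$$Y=\lambda\sum_i\varepsilon_iZ(\theta,s_i)-\frac{\lambda^2}2\sum_iZ(\theta,s_i)^2.$$

This gives $\lambda v+2H/(n\lambda)$ for every $\lambda>0$. Minimize over $\lambda$. □

## 4 Confidence bands for discontinuous gradients

Let $f(x,\cdot)$ be integrable for each $x\in\mathbb R^d$, and let $g$ be standard normal in $\mathbb R^d$.

**Assumption A1.** There are $L,\beta>0$ and $1\le m\le\tau\le d$ with the following properties.

(i) For each $\omega$ there is a seminorm $|\cdot|_\omega$ such that, for all $x,z\in\mathbb R^d$,

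$$|f(x+z,\omega)-f(x,\omega)|\le|z|_\omega\le L\|z\|,\qquad E_g|g|_\omega^2\le L^2m.$$

(ii) For each $\omega$ there is a symmetric matrix $A_\omega$, with $0\preceq A_\omega\preceq\beta I$ and $\operatorname{tr}A_\omega\le\beta m$, such that $f(x,\omega)+\frac12x^TA_\omega x$ is convex in $x$.

(iii) $\nabla F$ is $\beta$-Lipschitz on $\mathbb R^d$, and $\operatorname{tr}\nabla^2F\le\beta\tau$ almost everywhere.

**Example.** Let $f(x,\omega)=\phi_\omega(T(\omega)x)$, where $\phi_\omega$ is convex and $L$-Lipschitz, and $T(\omega)$ has $m$ rows and operator norm at most 1. Then (i) and (ii) hold with $|z|_\omega=L\|T(\omega)z\|$ and $A_\omega=0$. The row spaces of the matrices $T(\omega)$ may together span $\mathbb R^d$.

Put $S_\gamma\phi(x)=E_g\phi(x+\gamma g)$ and $f_\gamma=S_\gamma f$. Recall that $S_\gamma S_\sigma=S_{\sqrt{\gamma^2+\sigma^2}}$.

**Lemma 3.** Let A1 hold with $L=\beta=1$. Suppose that $f$ is twice continuously differentiable in $x$, with uniformly bounded Hessian. Then, at each $x\in\mathbb R^d$ and for $\gamma>0$:

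(i) $|f_\gamma-f|\le\gamma\sqrt m$;

(ii) if $\gamma\sqrt m\le1$ and $\|u\|=1$, then $P\langle u,\nabla f_\gamma-\nabla f\rangle^2\le4\gamma\sqrt m$;

(iii) $P|f_\gamma-f|\le\frac32\gamma^2\tau$;

(iv) $|f_\gamma-f|\le f_{2\gamma}-f_\gamma+2\gamma^2m$.

**Proof.** Part (i) follows from $E_g|g|_\omega\le\sqrt m$.

For (ii), fix $\omega$ and put $Q_\nu=\nabla^2f(x+\nu g,\omega)+A_\omega\succeq0$. Since $E_gg=0$,

$$\langle u,\nabla f_\gamma-\nabla f\rangle=\int_0^\gamma E_g\,u^TQ_\nu g\,d\nu.$$

By the Cauchy–Schwarz inequality, the square of this expression is at most

$$\int_0^\gamma E_g\,u^TQ_\nu u\,d\nu\ \cdot\int_0^\gamma E_g\,g^TQ_\nu g\,d\nu.$$

The second factor can be integrated exactly. It equals

$$E_g\langle\nabla f(x+\gamma g,\omega),g\rangle+\gamma\operatorname{tr}A_\omega\le\sqrt m+\gamma m\le2\sqrt m.$$

The first factor is at most $\int_0^\gamma(u^T\nabla^2f_\nu(x,\omega)u+1)\,d\nu$. By A1(iii), the $P$-integral of this bound is at most $2\gamma$. This proves (ii).

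Next, A1(ii) shows that $q(\gamma)=f_\gamma(x,\omega)+\frac12\gamma^2\operatorname{tr}A_\omega$ is convex and even in $\gamma\in\mathbb R$. Hence

$$0\le q(\gamma)-q(0)\le q(2\gamma)-q(\gamma).$$

Together with $|f_\gamma-f|\le q(\gamma)-q(0)+\frac12\gamma^2\operatorname{tr}A_\omega$, this gives (iv). It also gives $|f_\gamma-f|\le f_\gamma-f+\gamma^2m$. By the heat equation,

$$P(f_\gamma-f)=\int_0^\gamma\nu\,S_\nu(\operatorname{tr}\nabla^2F)(x)\,d\nu\le\tfrac12\gamma^2\tau.$$

Since $m\le\tau$, (iii) follows. □

The bound in (ii) does not contain $d$, and it uses curvature information on $F$ only.

**Theorem 1.** Under Assumption A1, for every $R>0$ and $n\ge1$, we have $E\Delta_n\le CLr_n$, and (5) holds.

**Proof.** Replacing one scenario changes $\Delta_n$ by at most $2L/n$. McDiarmid's inequality [7] therefore gives

$$P\{\Delta_n>E\Delta_n+LM/\sqrt n\}\le e^{-M^2/2}.$$

It remains to bound the mean. Replace $f$ by $\beta L^{-2}f(Lx/\beta,\omega)$, and enlarge the ball if necessary. We may then assume $L=\beta=1$ and $R=\kappa\ge1$. In particular $\Delta_n\le2$.

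*Step 1: difference quotients.* Fix $t\in(0,1]$ and define

$$D\phi(x,u)=\frac{\phi(x+tu)-\phi(x-tu)}{2t},\qquad\Theta=\{(x,u):\|x\|\le2\kappa,\ \|u\|=1\}.$$

For an integrand $\phi$, put $U(\phi)=E\sup_\Theta(P_n-P)D\phi$. Since $D\phi$ is odd in $u$, $U$ is a seminorm.

Let $x\in B$, $\xi\in\partial F_n(x)$ and $\|u\|=1$. By A1(ii) and A1(iii),

$$\begin{aligned}F_n(x+2tu)&\ge F_n(x)+2t\langle\xi,u\rangle-2t^2,\\ F(x+2tu)&\le F(x)+2t\langle\nabla F(x),u\rangle+2t^2.\end{aligned}$$

Thus $\langle\xi-\nabla F(x),u\rangle\le D(F_n-F)(x+tu,u)+2t$. By (7),

$$E\Delta_n\le2t+U(f).\tag{9}$$

For $\eta>0$, the integrand $f_\eta$ satisfies A1 with the same constants, and it has the regularity required in Lemma 3. Moreover $|Df_\eta-Df|\le\eta\sqrt m/t$. In bounding $U(f)$ we may therefore assume that regularity, and let $\eta\downarrow0$ afterwards.

*Step 2: the scales.* For $j\ge0$ put

$$\gamma_j=\frac{2^{-j}}{\sqrt m},\qquad\sigma_j=\frac{\gamma_j}{\sqrt{1+t^2}},\qquad h_j=d\log\Big(1+\frac{4^j\kappa^2m}{d}\Big),\qquad\psi_j=f_{\sqrt3\gamma_j}-f.$$

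Then $S_{\gamma_j}\psi_j=f_{2\gamma_j}-f_{\gamma_j}$. For every integer $J\ge0$,

$$f=f_{\gamma_0}-\sum_{j=1}^JS_{\gamma_j}\psi_j-(f_{\gamma_J}-f).\tag{10}$$

Let $G=(g,g')$ be standard normal in $\mathbb R^{2d}$. Both vectors $\sigma_j(g\pm tg')$ have the law of $\gamma_jg$. Consequently,

$$E_G\,D\phi(x+\sigma_jg,\ u+\sigma_jg')=D(S_{\gamma_j}\phi)(x,u).\tag{11}$$

We apply Lemma 2 with $k=2d$, $\rho^2=5\kappa^2$ and $\sigma=\sigma_j$. Since $\sigma_j^2\ge\gamma_j^2/2$, the corresponding entropy satisfies $H\le5h_j$.

For the first term of (10), note that

$$|Df(x+\sigma_0g,\ u+\sigma_0g')|\le1+\sigma_0|g'|_\omega.$$

For each $\omega$, the right side has second moment at most 4. Lemma 2(ii) and (11) give

$$U(f_{\gamma_0})\le C\sqrt{h_0/n}.\tag{12}$$

*Step 3: the increments.* Let $j\ge1$, so that $\sqrt3\gamma_j\sqrt m\le2^{1-j}\le1$. By Lemma 3(i), $|D\psi_j|\le2^{1-j}/t$ on all of $\mathbb R^{2d}$.

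Put $x'=x+\sigma_jg$ and $u'=u+\sigma_jg'$. Then

$$D\psi_j(x',u')=\frac12\int_{-1}^1\langle u,\nabla\psi_j(x'+\nu tu')\rangle\,d\nu+\frac{\sigma_j}2\int_{-1}^1\langle g',\nabla\psi_j(x'+\nu tu')\rangle\,d\nu.$$

For each fixed $G$, Jensen's inequality and Lemma 3(ii) bound the second moment of the first term under $P$ by $8\cdot2^{-j}$. The second term is at most $2\sigma_j|g'|_\omega$ in absolute value. For each $\omega$, its second moment under $G$ is therefore at most $4\cdot4^{-j}$.

Hence Lemma 2(i) applies to $Z=D\psi_j$, with $v=24\cdot2^{-j}$ and $b=2^{1-j}/t$. Using (11), we obtain

$$U(S_{\gamma_j}\psi_j)\le C\left(\sqrt{\frac{2^{-j}h_j}n}+\frac{2^{-j}h_j}{nt}\right).\tag{13}$$

*Step 4: the remainder.* Lemma 3(i) gives $U(f_{\gamma_J}-f)\le2^{1-J}/t$.

A second bound uses the trace condition. By Lemma 3(i) and (iii),

$$|\psi_J|\le b:=2^{1-J},\qquad P|\psi_J|\le\tfrac92\gamma_J^2\tau,\qquad P\psi_J^2\le\tfrac92b\gamma_J^2\tau$$

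at every point of $\mathbb R^d$. Apply Lemma 2(i) to $Z=\psi_J$, with $k=d$, $\rho=3\kappa$ and $\sigma=\gamma_J$. Here $H\le5h_J$. Adding the mean, and using $2\sqrt{yz}\le y+z$, we get

$$E\sup_{\|x\|\le3\kappa}P_nS_{\gamma_J}\psi_J\le C(\gamma_J^2\tau+2^{-J}h_J/n).$$

By Lemma 3(iv), a bound of the same form holds for $E\sup_{\|x\|\le3\kappa}P_n|f_{\gamma_J}-f|$. Lemma 3(iii) bounds $P|f_{\gamma_J}-f|$. All points $x\pm tu$ with $(x,u)\in\Theta$ have norm at most $3\kappa$. Combining the two bounds on the remainder gives

$$U(f_{\gamma_J}-f)\le\frac Ct\Big(e_J+\frac{2^{-J}h_J}n\Big),\qquad e_J=\min\{2^{-J},\,4^{-J}\tau/m\}.\tag{14}$$

*Step 5: the choice of $t$ and $J$.* Let $\Sigma_J=\sum_{j=0}^J\sqrt{2^{-j}h_j}$. Then $\sum_{j\le J}2^{-j}h_j\le\Sigma_J^2$. By (9), (10) and (12)–(14),

$$E\Delta_n\le C\left(t+\frac{\Sigma_J}{\sqrt n}+\frac{\Sigma_J^2/n+e_J}{t}\right).$$

If $\Sigma_J^2/n+e_J\le1$, let $t$ be its square root. Otherwise use $\Delta_n\le2$. In both cases,

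$$(E\Delta_n)^2\le C(\Sigma_J^2/n+e_J).$$

Lemma 4 of the Appendix and the inequality $h_j\le4^j\kappa^2m$ give

$$\Sigma_J^2\le C\min\Big\{d\log\big(1+\kappa\sqrt{m/d}\big),\ 2^J\kappa^2m\Big\}.$$

Letting $J\to\infty$ yields the second term of (4). The last two terms of (4) exceed 1 unless $n\ge\kappa^2m$. In that case, choose $J\ge0$ with $2^J\le y<2^{J+1}$, where

$$y=\Big(\frac n{\kappa^2m}\Big)^{1/2}\qquad\text{or}\qquad y=\Big(\frac{n\tau}{\kappa^2m^2}\Big)^{1/3}.$$

These choices yield the third and the fourth term, respectively. □

## 5 An application to linear recourse and finite maxima

Consider the second-stage value

$$f(x,\omega)=\min\{q(\omega)^Ty:\ W(\omega)y=h(\omega)-T(\omega)x,\ y\ge0\},\tag{15}$$

and let $m$ be the smaller of $d$ and the number of equations. All four data $q,W,T,h$ may be random.

**Assumption A2.**

(i) The dual set $\{u:W(\omega)^Tu\le q(\omega)\}$ is nonempty and lies in $\{\|u\|\le C_1\}$. Moreover, $\|T(\omega)\|\le C_2$ and $h$ is integrable.

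(ii) Conditionally on $(q,W,T)$, the vector $h$ has a density $\pi$ satisfying

$$\int|\pi(h+e)-\pi(h)|\,dh\le C_3\|e\|\qquad\text{for all }e.$$

For example, (ii) holds with $C_3=1/\sigma$ if $h$ is conditionally normal with covariance at least $\sigma^2I$.

**Theorem 2.** Under Assumption A2, put $\kappa=\max(1,C_2C_3R)$. For every $n\ge1$ and $M>0$, with probability at least $1-e^{-M^2/2}$,

$$\Delta_n\le C_1C_2\left(C\min\left\{\frac{\sqrt\kappa\,(md)^{1/4}}{\sqrt n},\ \Big(\frac{\kappa^2m}n\Big)^{1/3}\right\}+\frac M{\sqrt n}\right).$$

**Proof.** By duality, $f(x,\omega)=\phi(h-Tx)$, where $\phi$ is the support function of the dual set. It is convex and $C_1$-Lipschitz. Since $\operatorname{tr}T^TT\le C_2^2m$, A1(i) and A1(ii) hold with $|z|_\omega=C_1\|Tz\|$, $L=C_1C_2$ and $A_\omega=0$.

Fix $x$ and $z$, and condition on $(q,W,T)$. Put $e=Tz$ and $\zeta(h)=\phi(h-Tx+e)-\phi(h-Tx)$, so that $|\zeta|\le C_1\|e\|$. The conditional mean of $f(x+z,\omega)-2f(x,\omega)+f(x-z,\omega)$ equals

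$$\int[\zeta(h)-\zeta(h-e)]\pi(h)\,dh=\int\zeta(h)[\pi(h)-\pi(h+e)]\,dh\le C_1C_3\|Tz\|^2.$$

Therefore

$$0\le F(x+z)-2F(x)+F(x-z)\le C_1C_3\,z^TP(T^TT)z.$$

So $F$ is both convex and semiconcave. It has a Lipschitz gradient, and $0\preceq\nabla^2F\preceq C_1C_3P(T^TT)$ almost everywhere. Thus A1(iii) holds with $\beta=C_1C_2^2C_3$ and $\tau=m$. Apply Theorem 1 and the inequality $\log(1+a)\le a$. □

In particular, $\Delta_n\le C_1C_2\epsilon$ with probability at least $1-\alpha$ as soon as

$$n\ge C\left(\min\Big\{\frac{\kappa\sqrt{md}}{\epsilon^2},\ \frac{\kappa^2m}{\epsilon^3}\Big\}+\frac{\log(1/\alpha)}{\epsilon^2}\right).$$

Neither the number of dual vertices nor the number of second-stage variables enters.

Theorem 1 also covers the finite maxima of [9, Theorem 3], when the hypotheses are imposed on all of $\mathbb R^d$.

**Theorem 3.** Let $f=\max_{k\le K}f^{(k)}$, where each gradient $\nabla_xf^{(k)}$ is bounded in norm by $L$ and is $L_1$-Lipschitz on $\mathbb R^d$. Suppose that, for every $x$ and $k$, the gap $f^{(k)}(x,\cdot)-\max_{l\ne k}f^{(l)}(x,\cdot)$ has a density bounded by $C_4$. Then (5) holds with

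$$\beta=L_1+4KL^2C_4,\qquad m=\tau=d.$$

If the pieces are affine in $x$, one may take $m=\min(d,4\log(2K))$.

**Proof.** A1(i) and A1(ii) hold with $|z|_\omega=L\|z\|$ and $A_\omega=L_1I$. At each $x$ the maximizing index is almost surely unique, so $F$ is differentiable.

If the maximizing indices at $x$ and $y$ differ, one of the gaps at $x$ lies in $[0,2L\|x-y\|]$. This has probability at most $2KLC_4\|x-y\|$. The two gradients differ by at most $2L$ on this event, and by at most $L_1\|x-y\|$ off it. This proves A1(iii).

For affine pieces with slopes $a_k$, take $A_\omega=0$ and $|z|_\omega=\max_k|\langle a_k,z\rangle|$. We have $E_g\exp(\langle a_k,g\rangle^2/4L^2)\le\sqrt2$. Jensen's inequality then gives $E_g|g|_\omega^2\le4L^2\log(2K)$. □

## 6 A comparison with lower bounds

No term of (4) can be improved under A1, even for linear recourse.

**Theorem 4.** Let $2\le m\le\tau\le d$, with $m$ an integer. Let $L,\beta,R>0$ satisfy $\beta R\ge L$, and let $n\ge1$. There is an integrand of the form (15), with $m+1$ equations, which satisfies A1 with these constants and for which

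$$E\Delta_n\gtrsim Lr_n.$$

The bound remains true when the supremum in (3) is restricted to the ball of radius $R/2$.

**Proof.** By scaling, assume $L=\beta=1$ and $R=\kappa$. It suffices to satisfy A1 with $L$ and $\beta$ replaced by a universal constant, since we may then divide $f$ by that constant. In this proof, $\Delta_n$ refers to the ball of radius $\kappa/2$.

*Step 1: one block.* Fix an integer $k$ with $1\le k\le d/m$, and put

$$\rho=\frac\kappa{4\sqrt k},\qquad\delta=\min\{\tfrac12,\rho^{-1/2}\},\qquad\lambda=\frac{\rho\delta^2}4=\min\Big\{\frac\rho{16},\frac14\Big\}.$$

Let $\mathcal N$ be a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{m-1}$. By comparison of volumes, its cardinality satisfies $N\ge\delta^{-(m-1)}\ge2$. Treating $\rho\le4$ and $\rho>4$ separately, we find

$$\lambda\log N\gtrsim m\log(1+\kappa/\sqrt k).\tag{16}$$

For signs $\varepsilon=(\varepsilon_a)_{a\in\mathcal N}$, define on $\mathbb R\times\mathbb R^{m-1}$

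$$\psi_\varepsilon(y_0,z)=\max_{a\in\mathcal N}\Big\{\varepsilon_ay_0+\langle a,z\rangle-\frac\rho2\|a\|^2\Big\}.$$

Let $\phi_\varepsilon(y)=\min_{y'}\{\psi_\varepsilon(y')+\|y-y'\|^2/(2\lambda)\}$ be its Moreau envelope. This function is convex and $\sqrt2$-Lipschitz, and its gradient is $1/\lambda$-Lipschitz.

At the point $(-\lambda\varepsilon_a,\rho a)$, the piece with index $a$ exceeds any other piece $a'$ by at least $\frac\rho2\|a-a'\|^2-2\lambda\ge0$. So $(\varepsilon_a,a)$ is a subgradient of $\psi_\varepsilon$ there. By the optimality condition for the envelope,

$$\nabla\phi_\varepsilon\big(0,(\rho+\lambda)a\big)=(\varepsilon_a,a).\tag{17}$$

*Step 2: the integrand.* Since $1+k(m-1)\le d$, we can write $x=(x_0,z_1,\dots,z_k,\dots)$ with $x_0\in\mathbb R$ and $z_i\in\mathbb R^{m-1}$. Put

$$p=\min(1,\lambda\tau/m),\qquad\eta=\sqrt{\lambda/p}\le1.$$

A scenario consists of three independent parts: a Bernoulli variable $\chi$ with mean $p$, a uniform index $i\in\{1,\dots,k\}$, and a uniform sign vector $\varepsilon$. Define

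$$f(x,\omega)=\chi\,\phi_\varepsilon(T_ix),\qquad T_ix=(\eta x_0,z_i).$$

By the example in Section 4, A1(i) and A1(ii) hold with Lipschitz constant $\sqrt2$. Moreover, almost everywhere,

$$0\preceq\nabla^2F\preceq Q:=\frac p{\lambda k}\sum_{i=1}^kT_i^TT_i=\operatorname{diag}\Big(1,\ \frac p{\lambda k}I_{k(m-1)},\ 0\Big).$$

Since $\lambda k\ge1/64$, we have $\|Q\|\le64$. Also $\operatorname{tr}Q\le1+pm/\lambda\le2\tau$.

*Step 3: the deviation.* Consider the points with $x_0=0$, $z_i=(\rho+\lambda)a_i$ for some $a_i\in\mathcal N$, and all remaining coordinates zero. Their norm is less than $\kappa/2$. By (17), at such a point $\partial F/\partial x_0=0$ and

$$\frac{\partial F_n}{\partial x_0}=\frac\eta n\sum_{i=1}^kY_{i,a_i}.$$

Here $Y_{i,a}$ is the sum of the signs $\varepsilon_a$ over the sampled scenarios with $\chi=1$ and index $i$. The number of these scenarios is binomial with mean $np/k$. Each $a_i$ can be chosen separately, so Lemma 5 gives

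$$E\Delta_n\gtrsim\frac{\eta k}n\min\Big\{\frac{np}k,\ \sqrt{\frac{np}k\log N}\Big\}=\min\Big\{\sqrt{\lambda p},\ \sqrt{\frac{k\lambda\log N}n}\Big\}.$$

By (16) and the definitions of $\lambda$ and $p$,

$$(E\Delta_n)^2\gtrsim\min\left\{1,\ \frac\kappa{\sqrt k},\ \frac{\kappa^2\tau}{km},\ \frac{km}n\log\Big(1+\frac\kappa{\sqrt k}\Big)\right\}.\tag{18}$$

*Step 4: the number of blocks.* Write $r=r_n$, and take $k=\lfloor k_*\rfloor$, where

$$k_*=\min\Big\{\frac dm,\ \frac{\kappa^2}{r^4},\ \frac{\kappa^2\tau}{mr^2}\Big\}\ge1.$$

The first three entries of (18) are at least $r^2$. The last entry is at least half of

$$\Lambda=\frac{k_*m}n\log\Big(1+\frac\kappa{\sqrt{k_*}}\Big).$$

If $k_*=d/m$, then $\Lambda\ge r^2$ by (4). In the other two cases $\kappa/\sqrt{k_*}\le1$, so $2\Lambda\ge m\kappa\sqrt{k_*}/n$. The right side equals

$$\frac{\kappa^2m}{nr^2}\qquad\text{or}\qquad\frac{\kappa^2\sqrt{m\tau}}{nr},$$

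respectively. By (4), each is at least $r^2$. Hence $E\Delta_n\gtrsim r$.

*Step 5: passage to a linear program.* The conjugate of $\phi_\varepsilon$ is $\psi_\varepsilon^*+\frac\lambda2\|\cdot\|^2$. The function $\psi_\varepsilon^*$ is polyhedral, and its domain is a polytope in the ball of radius $\sqrt2$.

Given $\sigma>0$, replace the quadratic by a maximum of finitely many tangent planes, with error at most $\sigma^2$ on this polytope. Conjugating back gives a convex, polyhedral, $\sqrt2$-Lipschitz function $\tilde\phi_\varepsilon$ with $\sup|\tilde\phi_\varepsilon-\phi_\varepsilon|\le\sigma^2$. Add an independent standard normal vector $g\in\mathbb R^m$ to the scenario, and set

$$\tilde f(x,\omega)=\chi\,\tilde\phi_\varepsilon(T_ix+\sigma g).$$

For bounded $\psi$, we have $\nabla^2S_\sigma\psi(y)=\sigma^{-2}E_g[\psi(y+\sigma g)(gg^T-I)]$. Hence the Hessian of $S_\sigma(\tilde\phi_\varepsilon-\phi_\varepsilon)$ has norm at most $2\le1/\lambda$. The Hessian of the new expectation therefore lies between $0$ and $2Q$. It follows that $\tilde f/128$ satisfies A1 with $L=\beta=1$.

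As $\sigma\downarrow0$, the new empirical and expected functions converge pointwise to the old ones. The quantity (3) is lower semicontinuous under pointwise convergence. By Fatou's lemma, the lower bound persists for small $\sigma$.

Finally, write $\tilde\phi_\varepsilon(y)=\max_j(\langle b_j,y\rangle-c_j)$. Describe the convex hull of the points $(b_j,c_j)$ as $\{u:W^Tu\le q\}$. By duality,

$$\chi\tilde\phi_\varepsilon(y)=\min\{\chi q^Ty':\ Wy'=(y,-1),\ y'\ge0\}.$$

With $y=T_ix+\sigma g$, this is of the form (15). □

The same examples show that the simultaneous region of Section 2 is sharp under quadratic growth. Let $\Delta_n'$ be the deviation on the ball of radius $R/2$. Choose $x$ in that ball and $\xi\in\partial F_n(x)$ with $\|\xi-\nabla F(x)\|\ge\Delta_n'/2$. Take

$$X=\bar B,\qquad c(y)=\beta\|y-x\|^2-\langle\xi,y\rangle.$$

Then $x$ solves (2), and (6) holds with $\nu=2$ and $\mu=\beta$. If the solution $x^*$ of (1) is interior, then $3\beta\|x-x^*\|\ge\Delta_n'/2$, because $c+F$ has a $3\beta$-Lipschitz gradient. Otherwise $\|x-x^*\|\ge R/2\ge\Delta_n'/(4\beta)$. In both cases $\|x-x^*\|\ge\Delta_n'/(6\beta)$, which by Theorem 4 matches Lemma 1 and Theorem 1 in expectation.

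These are worst-case statements over Assumption A1, and the examples depend on $n$. We do not claim optimality within the narrower Assumption A2, or for a single cost function fixed before sampling.

## 7 Appendix

**Lemma 4.** For $a>0$,

$$\sum_{j\ge0}\sqrt{2^{-j}\log(1+4^ja^2)}\le C\sqrt{\log(1+a)}.$$

**Proof.** For $a\ge1$, use $\log(1+4^ja^2)\le2(1+j)\log(1+a)$.

For $a<1$, the square of the $j$-th term is $a\log(1+y^2)/y$, where $y=2^ja$. This is at most $Ca\min(y,y^{-1/2})$. Summing geometrically on both sides of $y=1$ gives $C\sqrt a$. Finally, $a\le2\log(1+a)$. □

**Lemma 5.** Let $\nu$ be binomial with mean $\mu$, and let $N\ge2$. Given $\nu$, let $Y_1,\dots,Y_N$ be independent sums of $\nu$ independent uniform signs. Then

$$E\max_aY_a\gtrsim\min\{\mu,\sqrt{\mu\log N}\}.$$

**Proof.** The maximum is zero if $\nu=0$. Condition on a value $\nu\ge1$, and let $q=\min(\nu,\lfloor\log_2N\rfloor)$. Split the summands of every $Y_a$, in the same way, into $q$ groups of size at least $\nu/(2q)$.

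Each group sum is the product of its absolute value and an independent uniform sign. By Hölder's inequality with the second and fourth moments, the mean absolute value $\mu_j$ of the $j$-th group sum is at least $\sqrt{\nu/(6q)}$.

With probability at least $1-(1-2^{-q})^N\ge1-1/e$, some index has all its $q$ group signs positive. Let $a^*$ be the first such index, and let $a^*=1$ if there is none. Since $a^*$ depends only on the group signs,

$$E[\max_aY_a\mid\nu]\ge E[Y_{a^*}\mid\nu]\ge\Big(1-\frac2e\Big)\sum_{j=1}^q\mu_j\gtrsim\sqrt{q\nu}\gtrsim\min\{\nu,\sqrt{\nu\log N}\}.$$

If $\mu\ge1$, the Paley–Zygmund inequality gives $P\{\nu\ge\mu/2\}\ge1/8$. If $\mu<1$, then $P\{\nu\ge1\}\ge1-e^{-\mu}\ge\mu/2$. In either case, averaging over $\nu$ proves the assertion. □

## References

[1] Audibert J.-Y., Bousquet O. (2007). Combining PAC-Bayesian and generic chaining bounds. J. Mach. Learn. Res. 8, 863–889.

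[2] Audibert J.-Y., Catoni O. (2011). Robust linear least squares regression. Ann. Statist. 39, 2766–2794.

[3] Davis D., Drusvyatskiy D. (2022). Graphical convergence of subgradients in nonconvex optimization and learning. Math. Oper. Res. 47, 209–231. arXiv:1810.07590.

[4] Feldman V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.

[5] Foster D. J., Sekhari A., Sridharan K. (2018). Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

[6] Maurer A. (2016). A vector-contraction inequality for Rademacher complexities. Algorithmic Learning Theory, 3–17.

[7] McDiarmid C. (1989). On the method of bounded differences. Surveys in Combinatorics, Cambridge University Press, 148–188.

[8] Nesterov Yu., Spokoiny V. (2017). Random gradient-free minimization of convex functions. Found. Comput. Math. 17, 527–566.

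[9] Pflug G. Ch. (1996). Metric entropy and nonasymptotic confidence bands in stochastic programming. IIASA Working Paper WP-96-034.

[10] Ruan F. (2024). On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289.

[11] Shapiro A. (1994). Quantitative stability in stochastic programming. Math. Programming 67, 99–108.

[12] Talagrand M. (1994). Sharper bounds for Gaussian and empirical processes. Ann. Probab. 22, 28–76.

[13] Tian L., Royset J. O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

[14] Tian L., Royset J. O. (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.

[15] Xu H. (2010). Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming. J. Math. Anal. Appl. 368, 692–710.
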